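# I-PROJECTIONS OF FINITE-ALPHABET STATIONARY PROCESSES AND A MEMORY THRESHOLD FOR UNIQUENESS

Claude

*Autonomous unpublished manuscript*

The *I*-divergence rate of a stationary process is an affine functional, so convexity does not make its minimizers unique. For finite alphabets and a positive quasi-Bernoulli reference process, such as a positive Markov chain, we prove uniqueness on convex sets whose block distributions can be spliced at cost $o(\log n)$. The main application is to prescribed marginal processes that are finitary codings of i.i.d. sequences. If the coding radii have tails $o(1/n)$, the minimizing joining is unique. With tails $O(1/n)$ it need not be, even for an i.i.d. reference process. If the radii have finite means, as for mixing Markov chains, the minimizer is weak Bernoulli and satisfies a Pythagorean inequality for rates. Iterative proportional fitting on long blocks then approximates it, in mean Hamming distance per letter, in a number of steps independent of the block length.

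*Key words and phrases.* Divergence rate, entropic optimal joining, finitary coding, iterative proportional fitting, phase transition.

## 1. Introduction.

Throughout, $A$ is a finite alphabet and a *process* is a shift-invariant PD (probability distribution) on $A^{\mathbb Z}$. For a process $P$, we write $P_n$ for the law of $n$ consecutive letters and $P(u)$ for the probability of a word $u$. The letter $S$ is used for PD's on $A^n$, with no stationarity assumed. Entropy is denoted by $H$, entropy rate by $h$, and *I*-divergence by $I(\cdot\|\cdot)$. We abbreviate $I(S\|R_n)$ to $I(S\|R)$.

The reference process $R$ will always be *positive and quasi-Bernoulli*: every word has positive probability and, for some constant $\gamma$,

$$|\log R(uv)-\log R(u)-\log R(v)|\le\gamma\qquad\text{for all words }u,v. \tag{1.1}$$

Positive Markov chains of any order satisfy this, as do Gibbs measures of Hölder potentials on $A^{\mathbb Z}$ (Bowen [1]). Put $\lambda=4\gamma+\max_{a\in A}|\log R(a)|$. Changing one letter of $u$ changes $\log R(u)$ by at most $\lambda$, and $I(S\|R)\le\lambda n$ for every $S$ on $A^n$.

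The *divergence rate* is

$$\bar I(P\|R)=\lim_{n\to\infty}n^{-1}I(P_n\|R). \tag{1.2}$$

A minimizer of (1.2) over a convex set $\mathcal E$ of processes will be called an *I-projection* of $R$ on $\mathcal E$.

For PD's on $A^n$, let $W(S,S')$ be the least expected Hamming distance in a coupling of $S$ and $S'$. Ornstein's distance is $\bar d(P,Q)=\lim n^{-1}W(P_n,Q_n)$. It equals the least probability of disagreement at the origin in a stationary coupling; see Shields [18].

Csiszár [3] established three facts about *I*-projections of PD's. Minimizing sequences converge to a unique minimizer, a Pythagorean inequality holds, and on finite sets the iterative proportional fitting procedure (IPFP) finds the minimizer under marginal constraints. For one long record of dependent observations, the quantity that governs large deviations is the rate (1.2). We ask how much of this geometry survives for rates.

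The argument of [3] does not survive. It rests on a parallelogram identity, but passing to the midpoint of two PD's gains at most $\log2$, which vanishes on division by $n$. Thus (1.2) is affine in $P$, and uniqueness is a question about phase transitions. The usual one-dimensional theory does not settle it. A prescribed marginal process imposes constraints of every range, and these may create long-range interactions even when $R$ is i.i.d.

In Section 2 we replace the midpoint by an average of many *splices*, each cut at a different place. If the place can be read off from the sample, the gain has order $\log n$. This proves uniqueness whenever a splice can be made to satisfy the constraints at cost $o(\log n)$.

In Section 3, $\mathcal E$ consists of the joinings of finitely many given processes, each a finitary coding of an i.i.d. sequence. In terms of their coding radii $r$, the results are as follows.

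(i) If $\Pr\{r>n\}=o(1/n)$ for every marginal, the *I*-projection is unique.

(ii) If $Er<\infty$ for every marginal, the *I*-projection is weak Bernoulli. It obeys a conditional limit theorem and a Pythagorean inequality, and the IPFP converges to it uniformly over large block lengths. This case includes all irreducible aperiodic Markov chains and their functions.

(iii) Uniqueness can fail when $\Pr\{r>n\}=O(1/n)$.

We do not decide when the Pythagorean inequality is an equality, or whether Markov marginals give a Gibbs *I*-projection.

For $R$ i.i.d. with $R(a)\propto e^{-c(a)/\eta}$, the problem is to minimize $\int c\,dP-\eta h(P)$ over joinings. This is the entropic optimal joining problem of O'Connor, McGoff and Nobel [13], who identified its value as a limit of finite-block values. We know of no earlier general uniqueness theorem for it, even with two Markov marginals. Constraints on blocks of a fixed length were treated by Csiszár, Cover and Choi [4], and a single prescribed factor by Petersen, Quas and Shin [14], who also splice measures to gain entropy. Föllmer and Gantert [7] studied given marginals on infinite product spaces. The IPFP theorems of [3] and of Eckstein and Lakhal [5] concern a fixed space.

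Weighing the entropy of a cut against its cost goes back to Landau and Thouless; see Simon and Sokal [19]. Our logarithmic borderline parallels that of the inverse-square Ising chain (Fröhlich and Spencer [9]).

## 2. General results on I-projections of processes.

A *constraint system* is a sequence of nonempty closed convex sets $\mathcal E_n$ of PD's on $A^n$ such that the marginal of any member on $m$ consecutive coordinates belongs to $\mathcal E_m$. It defines the convex set

$$\mathcal E=\{P:P_n\in\mathcal E_n\text{ for all }n\}.$$

Let $\Pi_n$ be the ordinary *I*-projection of $R_n$ on $\mathcal E_n$, and put $F_n=I(\Pi_n\|R)$.

The *splicing cost* $\kappa_n$ is the least nonnegative number with the following property. Whenever $a+b\le n$, $S'\in\mathcal E_a$ and $S''\in\mathcal E_b$, some $S\in\mathcal E_{a+b}$ satisfies

$$W(S,S'\times S'')\le\kappa_n,\qquad H(S)\ge H(S')+H(S'')-\kappa_n. \tag{2.1}$$

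We call such an $S$ a *splice* of $S'$ and $S''$. It satisfies

$$I(S\|R)\le I(S'\|R)+I(S''\|R)+\varepsilon_n,\qquad \varepsilon_n=\gamma+(1+\lambda)\kappa_n. \tag{2.2}$$

If instead $S'$ and $S''$ are the marginals of an arbitrary $S$ on its first $a$ and last $b$ coordinates, (1.1) gives

$$\big|I(S\|R)-I(S'\|R)-I(S''\|R)-I(S\|S'\times S'')\big|\le\gamma. \tag{2.3}$$

In particular $I(P_n\|R)-\gamma$ is superadditive. Hence the limit (1.2) exists, and

$$I(P_n\|R)\le n\bar I(P\|R)+\gamma. \tag{2.4}$$

For $S$ on $A^n$, let $[S]_m$ be the average of its marginals on the $n-m+1$ intervals of length $m$. Given PD's $S^l$ on $A^{n_l}$ with $n_l\to\infty$, there are a subsequence and a process $P$ such that $[S^l]_m\to P_m$ for every $m$. Any such $P$ is called a *limit process*. If $S^l\in\mathcal E_{n_l}$, every limit process belongs to $\mathcal E$.

**LEMMA 2.1.** *If $[S^l]_m\to P_m$ for every $m$, then*

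$$\bar I(P\|R)\le\liminf n_l^{-1}I(S^l\|R).$$

*If also $n_l^{-1}I(S^l\|R)\to\bar I(P\|R)$, then $n_l^{-1}H(S^l)\to h(P)$.*

PROOF. Cut $[1,n]$ into intervals of length $m$ and at most two shorter end pieces, and average over the $m$ offsets. By (2.3) and convexity,

$$I(S\|R)\ge\frac{n-m+1}{m}\,I([S]_m\|R)-\gamma\Big(\frac nm+1\Big).$$

Divide by $n$ and let $l\to\infty$, then $m\to\infty$. This proves the first assertion. The same cutting and (1.1) show that $n_l^{-1}\int\log R\,dS^l$ tends to $\lim_m m^{-1}\int\log R\,dP_m$. The second assertion follows because $I(S\|R)=-H(S)-\int\log R\,dS$. ∎

**LEMMA 2.2.** *An I-projection of $R$ on $\mathcal E$ exists, and the minimum rate is $f=\lim F_n/n$. Every I-projection $Q$ satisfies*

$$nf-\sum_{j\ge1}2^{-j}\varepsilon_{2^jn}\le F_n\le I(Q_n\|R)\le nf+\gamma. \tag{2.5}$$

PROOF. By Lemma 2.1, some limit process of the $\Pi_n$ has rate at most $\liminf F_n/n$. Every member of $\mathcal E$ has rate at least $\limsup F_n/n$. This proves the first assertion.

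The last two inequalities of (2.5) follow from $Q_n\in\mathcal E_n$ and (2.4). For the first, iterate $F_{2n}\le2F_n+\varepsilon_{2n}$, which is a case of (2.2). ∎

A process is *totally ergodic* if it is ergodic under every positive power of the shift.

**THEOREM 2.1.** *If $R$ satisfies (1.1) and $\kappa_n=o(\log n)$, the I-projection of $R$ on $\mathcal E$ is unique and totally ergodic.*

PROOF. The hypothesis and (2.5) give

$$F_n\ge nf-o(\log n). \tag{2.6}$$

We show that a nonergodic *I*-projection $Q$ would contradict this.

For such a $Q$, the asymptotic frequency of some word $w$ is not almost surely constant. Choose $c$ and $\eta>0$ so that this frequency exceeds $c+\eta$ with positive probability and is below $c-\eta$ with positive probability. For $z\in A^n$ and $0\le t\le n$, put

$$V(t)=\#\{s\le t:\text{an occurrence of }w\text{ in }z\text{ starts at }s\}-ct.$$

There are constants $K$ and $p>0$ such that, whenever $0<a<n$, the event

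$$V(t)-V(a)\ge\eta|t-a|-K\qquad\text{for all }0\le t\le n \tag{2.7}$$

has probability at least $p$ under $Q_a\times Q_{n-a}$. To see this, regard the two blocks as parts of independent $Q$-sequences. Require low frequency in the left sequence and high frequency in the right one, and apply the ergodic theorem backward and forward from $a$. Occurrences overlapping the cut or the right end are absorbed in $K$.

Take $n=L(L+1)$. For $i=1,\dots,L$, let $S^i\in\mathcal E_n$ be a splice of $Q_{iL}$ and $Q_{n-iL}$. By (2.1) and Markov's inequality, it can be coupled with their product so that, with probability at least $1-p/2$, at most $2\kappa_n/p$ letters differ. Each changed letter alters an increment of $V$ by at most $|w|$.

Let $B_i$ be the event that $i$ is the unique minimizer of $j\mapsto V(jL)$, $1\le j\le L$. For large $L$ we have $\eta L>K+2|w|\kappa_n/p$, and then (2.7) gives $S^i(B_i)\ge p/2$.

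The average $\bar S=L^{-1}\sum_iS^i$ belongs to $\mathcal E_n$. The $L$-point form of the parallelogram identity is

$$\frac1L\sum_iI(S^i\|R)=I(\bar S\|R)+\frac1L\sum_iI(S^i\|\bar S). \tag{2.8}$$

Restriction to $B_i$ and its complement yields

$$I(S^i\|\bar S)\ge\frac p2\log\frac1{\bar S(B_i)}-\log2.$$

The $B_i$ are disjoint, so by Jensen's inequality the last term of (2.8) is at least $(p/2)\log L-\log2$. The left side is at most $nf+2\gamma+\varepsilon_n$, by (2.2) and (2.5). Therefore

$$F_n\le nf+2\gamma+\varepsilon_n+\log2-\frac p2\log L,$$

contradicting (2.6).

Every *I*-projection is thus ergodic. The midpoint of two different *I*-projections would be a nonergodic one, so there is only one, say $Q$.

Finally, group the letters into blocks of length $q$. The sets $\mathcal E_{qn}$ form a constraint system over $A^q$, with splicing cost at most $\kappa_{qn}$ and minimum rate $qf$. The grouped process $Q$ attains this rate, and so it is ergodic. ∎

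A process $(Z_i)$ is *weak Bernoulli* if the variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i>g}$ and the product of their laws tends to zero as $g\to\infty$. We use two classical facts about finite-alphabet processes.

(a) The past and future tail $\sigma$-fields coincide modulo null sets (Rokhlin and Sinai [16]).

(b) A weak Bernoulli process $Q$ is finitely determined: if ergodic processes $P^l$ converge weakly to $Q$ and $h(P^l)\to h(Q)$, then $\bar d(P^l,Q)\to0$ (Friedman and Ornstein [8]; see [18], Chapter IV).

**THEOREM 2.2.** *Suppose that $R$ satisfies (1.1) and $\kappa_n$ is bounded. Let $Q$ be the I-projection. Then:*

(i) *$F_n-nf$ and $I(Q_n\|\Pi_n)$ are bounded.*

(ii) *$Q$ is weak Bernoulli, and the mutual information between its past and future is finite.*

(iii) *Let $S^l$ be PD's on $A^{n_l}$, $n_l\to\infty$, whose limit processes all belong to $\mathcal E$. If $\limsup n_l^{-1}I(S^l\|R)\le f$, then*

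$$W(S^l,Q_{n_l})=o(n_l). \tag{2.9}$$

*In particular $W(\Pi_n,Q_n)=o(n)$, and every minimizing sequence in $\mathcal E$ converges to $Q$ in $\bar d$.*

PROOF. Put $\varepsilon=\sup\varepsilon_n$. By (2.5), both $F_n$ and $I(Q_n\|R)$ lie in $[nf-\varepsilon,nf+\gamma]$. Theorem 2.2 of [3] states that

$$I(S\|\Pi_n)\le I(S\|R)-F_n\qquad(S\in\mathcal E_n). \tag{2.10}$$

This proves (i).

By (2.3), $I(Q_{2n}\|Q_n\times Q_n)\le2\gamma+2\varepsilon$. Letting $n\to\infty$ gives the same bound for the mutual information between past and future. The passage from this to the weak Bernoulli property is known (compare Bradley [2]), and we include the argument.

By (a), every finite tail-measurable partition has entropy at most $2\gamma+2\varepsilon$. Hence the tail field has an atom. The shift permutes the finitely many atoms of that mass, so some power of the shift fixes the atom. By total ergodicity, the tail field is trivial.

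For almost every past, the conditional law of the future has a density $\psi$ with respect to the unconditional law, and $\psi\log\psi$ is integrable. The reverse martingale $\psi_g=E(\psi\mid Z_i,\ i>g)$ tends to 1. By Jensen's inequality, the functions $\psi_g\log\psi_g$ are uniformly integrable, so their integrals decrease to zero. Integrating over the past shows that the mutual information between $(Z_i)_{i\le0}$ and $(Z_i)_{i>g}$ tends to zero. Pinsker's inequality gives (ii).

Under the hypotheses of (iii), Lemma 2.1 and uniqueness show that $Q$ is the only limit process and that $n_l^{-1}H(S^l)\to h(Q)$. Let $P^l$ be obtained by concatenating independent $S^l$-blocks and choosing the origin uniformly. It is ergodic, has entropy rate $H(S^l)/n_l$, and converges weakly to $Q$. By (b), $\bar d(P^l,Q)\to0$.

Take an optimal stationary coupling of $P^l$ and $Q$. Adjoin the positions of the block boundaries, using their conditional law given the $P^l$-sequence, and condition on a block starting at 1. The law of the second sequence is then absolutely continuous with respect to $Q$ and invariant under the $n_l$th power of the shift. By total ergodicity it equals $Q$. Consequently

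$$W(S^l,Q_{n_l})\le n_l\,\bar d(P^l,Q),$$

which proves (2.9).

For a minimizing sequence of processes, apply (2.9) to sufficiently long blocks, using (2.4). ∎

REMARK. These theorems allow infinitely many overlapping constraints. For example, fix $k$ and require any $k$ or fewer coordinates to be independent with a given one-letter law. Products preserve this requirement, so $\kappa_n=0$. Thus $R$ has a unique closest $k$-wise independent process with that one-letter law, and this process is weak Bernoulli.

## 3. Minimizing the divergence rate with given marginal processes.

Let $A=A_1\times\dots\times A_k$, and let $\mu^j$ be a process over $A_j$. We write a word as $z=(x^1,\dots,x^k)$. In this section $\mathcal E_n$ is the set of couplings of $\mu^1_n,\dots,\mu^k_n$, so $\mathcal E$ is the set of *joinings* of the $\mu^j$.

A process $(x_i)$ is a *finitary coding with radius $r$* if the following holds. It is a shift-equivariant function of an i.i.d. sequence $(\xi_i)$ with values in a standard Borel space, $r$ is an almost surely finite nonnegative integer-valued function of $\xi$, and each event $\{r\le m,\ x_0=a\}$ is determined by $\xi_{-m},\dots,\xi_m$. Denote the shifts of $r$ by $r_i$.

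Coupling from the past (Propp and Wilson [15]) represents every irreducible aperiodic finite Markov chain in this way, with exponential tails for $r$. Functions of such chains inherit the representation.

**THEOREM 3.1.** *Let $R$ satisfy (1.1), and let each $\mu^j$ be a finitary coding with radius $r^j$. Then*

$$\kappa_n\le2(1+\log|A|)\sum_{j=1}^kE\min(r^j,n). \tag{3.1}$$

*Consequently, if $\Pr\{r^j>n\}=o(1/n)$ for all $j$, exactly one joining minimizes $\bar I(\cdot\|R)$, and it is totally ergodic. If $Er^j<\infty$ for all $j$, the conclusions of Theorem 2.2 hold.*

We shall correct marginals by a construction that Eckstein and Nutz [6] call a shadow.

**LEMMA 3.1.** *Let $S$ on $A^n$ have component marginals $\nu^j$. Choose couplings of $\nu^j$ with $\mu^j_n$, with expected Hamming distances $w_j$. Pass the components independently through the corresponding conditional laws. The resulting $\tilde S$ belongs to $\mathcal E_n$, and*

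$$W(\tilde S,S)\le\sum_jw_j,\qquad H(\tilde S)\ge H(S)-\sum_j\big(H(\nu^j)-H(\mu^j_n)\big).$$

PROOF. Only the entropy bound needs comment. It is the data processing inequality $I(\tilde S\|\prod_j\mu^j_n)\le I(S\|\prod_j\nu^j)$, written in terms of entropies. ∎

PROOF OF THEOREM 3.1. Consider one marginal and omit its index. Given $U\subset\mathbb Z$, call a site $i$ *exposed* if $[i-r_i,i+r_i]$ meets both $U$ and $U^c$. Knowing $\xi_U$, one knows which sites of $U$ are exposed and the letters at the other sites of $U$. The same holds for $U^c$.

Let $B\subset U$ and $B'\subset U^c$ be finite. Since $\xi_U$ and $\xi_{U^c}$ are independent, the chain rule for mutual information gives

$$\begin{aligned}I(x_B;x_{B'})&\le H(x_B\mid\xi_U)+H(x_{B'}\mid\xi_{U^c})\\&\le\log|A|\;E\,\#\{\text{exposed sites in }B\cup B'\}.\end{aligned} \tag{3.2}$$

Take $U=(-\infty,0]$, $B=[1-a,0]$ and $B'=[1,b]$, where $a+b\le n$. The last expectation is then at most $2E\min(r,n)$.

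Let $\tilde\xi$ be an independent copy of $\xi$. Compute a block on $B$ from $(\xi_U,\tilde\xi_{U^c})$, and a block on $B'$ from $(\tilde\xi_U,\xi_{U^c})$. The two blocks are independent and agree with $x$ at all unexposed sites. Therefore

$$W(\mu_a\times\mu_b,\mu_{a+b})\le2E\min(r,n).$$

Applying Lemma 3.1 to $S'\times S''$ gives (3.1). The remaining assertions follow from Section 2, since $E\min(r,n)=\sum_{m=0}^{n-1}\Pr\{r>m\}$. ∎

The first consequence gives the *I*-projection its probabilistic meaning. If each component of a long $R$-sample happens to look like its prescribed process, the whole sample looks like $Q$.

**COROLLARY 3.1.** *Let $R$ satisfy (1.1) and $Er^j<\infty$ for all $j$. Let $T^j_n\subset A_j^n$ satisfy $\mu^j_n(T^j_n)\to1$. Suppose that the frequency of each fixed word tends to its $\mu^j$-probability uniformly over $T^j_n$. Then, with $T_n=\prod_jT^j_n$,*

$$W\big(R_n(\cdot\mid T_n),Q_n\big)=o(n).$$

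PROOF. All limit processes of the conditional laws are joinings. Also $Q_n(T_n)\to1$, so

$$I\big(R_n(\cdot\mid T_n)\|R\big)=-\log R_n(T_n)\le\frac{I(Q_n\|R)+\log2}{Q_n(T_n)}=nf+o(n).$$

Apply Theorem 2.2(iii). ∎

We turn to the Pythagorean inequality. It does not follow just by dividing (2.10) by $n$, because $\Pi_n$ and $Q_n$ might give very different probabilities to rare words.

**THEOREM 3.2.** *Let $R$ satisfy (1.1) and $Er^j<\infty$ for all $j$. Then, uniformly over $S\in\mathcal E_n$,*

$$I(S\|R)\ge I(S\|Q_n)+nf-o(n). \tag{3.3}$$

*In particular, every joining $P$ satisfies*

$$\bar I(P\|R)\ge\limsup_{n\to\infty}n^{-1}I(P_n\|Q_n)+\bar I(Q\|R). \tag{3.4}$$

PROOF. We shall insert an $S$-block into a much longer optimal block and correct the marginals without touching the insertion.

First consider one marginal, and let $J=[1,n]$. Let $M$ be the least $m\ge0$ such that $[1-m,n+m]$ contains $[i-r_i,i+r_i]$ for every $i\in J$. Since $Er<\infty$,

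$$EM\le E\max_{i\in J}r_i=o(n).$$

The event $\{M=m\}$, and $x_J$ on that event, are determined by $\xi_{[1-m,n+m]}$.

Obtain $\xi'$ from $\xi$ by resampling the variables in $D=[1-M,n+M]$. Conditionally on $M$ and $\xi_D$, the sequence $\xi'$ has the original i.i.d. law. Its coding $x'$ and radii $r'_i$ are therefore independent of $(M,x_J)$. Outside $D$, we have $x_i=x'_i$ whenever $r'_i<\operatorname{dist}(i,D)$. Hence

$$E\,\#\{i\notin J:x_i\ne x'_i\}\le2EM+2Er=o(n). \tag{3.5}$$

For any finite set $O$ disjoint from $J$, the words $(x_J,x'_O)$ and $(x_J,x_O)$ thus give a coupling of $\mu_J\times\mu_O$ with $\mu_{J\cup O}$. This coupling leaves $J$ unchanged, and its cost is $o(n)$ uniformly in $O$. Moreover, (3.2) with $U=J$ gives

$$I(x_J;x_O)\le4\log|A|\,Er. \tag{3.6}$$

Now let $J$ be any interval of length $n$ in $[1,N]$, and let $O=[1,N]\setminus J$. Write $\Pi=\Pi_N$, with marginals $\Pi_J$ and $\Pi_O$. Apply Lemma 3.1 to $S\times\Pi_O$, using the couplings just constructed. We obtain $\tilde S\in\mathcal E_N$ with $\tilde S_J=S$ and

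$$W(\tilde S,S\times\Pi_O)=o(n),\qquad H(\tilde S)\ge H(S)+H(\Pi_O)-O(1).$$

These bounds are uniform in $S$, $J$ and $N$.

Use $H(\Pi)\le H(\Pi_J)+H(\Pi_O)$, and apply (1.1) at the two ends of $J$. This gives

$$I(\tilde S\|R)-F_N\le I(S\|R)-I(\Pi_J\|R)+o(n).$$

Here $I(\Pi_J\|R)\ge F_n\ge nf-O(1)$. By data processing and (2.10), the left side is at least $I(S\|\Pi_J)$. Averaging over $J$ and using convexity, we obtain

$$I(S\|[\Pi_N]_n)\le I(S\|R)-nf+o(n).$$

As $N\to\infty$ with $n$ fixed, $[\Pi_N]_n\to Q_n$. Lower semicontinuity proves (3.3), and (3.4) follows. ∎

Next consider the IPFP on $A^n$. Let $j(t)$ run cyclically through $1,\dots,k$, and denote the $j$th component marginal of $S$ by $S_{(j)}$. Put $S^{n,0}=R_n$ and

$$S^{n,t}(z)=S^{n,t-1}(z)\,\frac{\mu^j(x^j)}{S^{n,t-1}_{(j)}(x^j)},\qquad j=j(t), \tag{3.7}$$

with $0/0=0$. For fixed $n$, Theorem 3.2 of [3] gives $S^{n,t}\to\Pi_n$. The following theorem allows $n$ to grow arbitrarily fast compared with $t$.

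**THEOREM 3.3.** *Let $R$ satisfy (1.1) and $Er^j<\infty$ for all $j$. For every $\eta>0$ there is $t_0$ such that*

$$W(S^{n,t},Q_n)\le\eta n\qquad\text{for all }n\ge t_0\text{ and }t\ge t_0.$$

We need a form of the blowing-up property of finitary codings, due to Marton and Shields [12].

**LEMMA 3.2.** *If $\mu$ is a finitary coding and PD's $S^n$ on words of length $n$ satisfy $I(S^n\|\mu_n)=o(n)$, then $W(S^n,\mu_n)=o(n)$. The same holds along subsequences.*

PROOF. Give $\xi$ the density $S^n(x)/\mu_n(x)$ with respect to its i.i.d. law, where $x=x_1\cdots x_n$. The divergence between these two laws of $\xi$ is $\Delta=I(S^n\|\mu_n)$.

Marton's inequality [10], [11] states that a law on $N$ coordinates with divergence at most $\Delta$ from a product law can be coupled with it at expected Hamming distance at most $(N\Delta/2)^{1/2}$. Apply this on $[1-m,n+m]$, and extend the coupling to the whole sequences. The two outputs agree at $i$ if the inputs agree on $[i-m,i+m]$ and the i.i.d. input has $r_i\le m$. Therefore

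$$W(S^n,\mu_n)\le n\Pr\{r>m\}+(2m+1)\big((n+2m)\Delta/2\big)^{1/2}.$$

Divide by $n$ and let $n\to\infty$, then $m\to\infty$. ∎

PROOF OF THEOREM 3.3. It suffices to consider an arbitrary sequence of pairs $(n,t)$ with both entries tending to infinity. We omit the superscript $n$.

By induction, each iterate has the form $R(z)\prod_ja_j(x^j)$. Fitting the $j$th marginal replaces $a_j$ by $\mu^je^{\varphi_j}$, where

$$\varphi_j(x^j)=-\log\sum_{(x^i)_{i\ne j}}R(z)\prod_{i\ne j}a_i(x^i).$$

This function is $\lambda$-Lipschitz for Hamming distance, whatever the other factors are. Thus for $s\ge k$,

$$S^s(z)=R(z)\prod_j\mu^j(x^j)e^{\varphi^s_j(x^j)}, \tag{3.8}$$

with every $\varphi^s_j$ being $\lambda$-Lipschitz. These iterates have a common support.

Put

$$\delta_s=I(S^s\|S^{s-1}),\qquad w_j(s)=W(S^s_{(j)},\mu^j_n).$$

The function $\ell_s=\log(S^s/S^{s-1})$ depends only on $x^{j(s)}$, and its $\mu^{j(s)}_n$-mean is $\delta_s$. For $s>k$ it extends to the $2\lambda$-Lipschitz function $\varphi^s_{j(s)}-\varphi^{s-1}_{j(s)}$. Integrating $\sum_s\ell_s$ with respect to $\Pi_n$ gives, as in [3],

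$$\sum_{s\le t}\delta_s=F_n-I(\Pi_n\|S^t)\le F_n\le\lambda n. \tag{3.9}$$

We claim that for any sequence of times $u\ge2k$,

$$\sum_{s=u-k+1}^u\delta_s=o(n)\quad\text{implies}\quad\sum_jw_j(u)=o(n). \tag{3.10}$$

For $0\le i<k$, the $j(u-i)$th marginal of $S^{u-i}$ is the prescribed one. Hence

$$\begin{aligned}I\big(S^u_{(j(u-i))}\|\mu^{j(u-i)}_n\big)&\le I(S^u\|S^{u-i})=\sum_{s=u-i+1}^u\int\ell_s\,dS^u\\&\le\sum_{s=u-i+1}^u\big(\delta_s+2\lambda w_{j(s)}(u)\big).\end{aligned}$$

Starting from $w_{j(u)}(u)=0$, induction on $i$ and Lemma 3.2 prove (3.10).

By (3.9) and $t\to\infty$, some $u\in[2k,t-k]$ satisfies the hypothesis of (3.10). For this $u$,

$$\begin{aligned}\sum_{u<s\le t}\delta_s&=\sum_j\int(\varphi^t_j-\varphi^u_j)\,d\mu^j_n\\&\le-I(S^u\|S^t)+2\lambda\sum_jw_j(u)\le o(n).\end{aligned}$$

So (3.10) applies at time $t$ as well. Thus $w_j(t)=o(n)$ for every $j$, and all limit processes of $S^t$ are joinings.

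It remains to bound $I(S^t\|R)$. Nonnegativity of divergence and Fano's inequality give

$$\int\log\mu^j\,dS^t_{(j)}\le-H(S^t_{(j)})=-H(\mu^j_n)+o(n).$$

Using (3.8), the Lipschitz bounds and (3.9), we obtain

$$I(S^t\|R)\le\sum_j\int(\log\mu^j+\varphi^t_j)\,d\mu^j_n+o(n)=\sum_{s\le t}\delta_s+o(n)\le nf+o(n).$$

Theorem 2.2(iii) now applies. ∎

For positive Markov marginals, the iteration can be carried out on the processes themselves.

**COROLLARY 3.2.** *Suppose that $R$ and all the $\mu^j$ are positive and quasi-Bernoulli, and $Er^j<\infty$ for all $j$. Put $Q^0=R$, and let $Q^t$ be the I-projection of $Q^{t-1}$ on the processes whose $j(t)$th marginal is $\mu^{j(t)}$. Then every $Q^t$ is uniquely defined, positive and quasi-Bernoulli, and $\bar d(Q^t,Q)\to0$.*

PROOF. Fix $t$, and regard $S^{n,t}$, $n\ge1$, as one positive function $S^t$ on words. Write $\asymp$ for equality up to factors bounded independently of the words. Induction in (3.7) gives $S^t(uv)\asymp S^t(u)S^t(v)$.

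Let $P^t$ be any limit process of $S^{n,t}$ as $n\to\infty$. Summing over the letters outside an interval shows that $P^t\asymp S^t$. Thus $P^t$ is positive and quasi-Bernoulli. Its $j(t)$th marginal is $\mu^{j(t)}$.

For any $P$ with that marginal, $I(P_n\|S^{n,t-1})=I(P_n\|S^{n,t})+\delta_t$. Hence $\bar I(P\|P^{t-1})-\bar I(P\|P^t)$ does not depend on $P$. By Theorem 2.1 without constraints, $\bar I(P\|P^t)$ vanishes only at $P=P^t$. Inductively, then, $Q^t=P^t$.

A limit process of optimal couplings of $S^{n,t}$ and $Q_n$ is a stationary coupling of $Q^t$ and $Q$. The convergence therefore follows from Theorem 3.3. ∎

Our last result shows that $o(1/n)$ in Theorem 3.1 cannot be replaced by $O(1/n)$. The marginals will carry sparse check symbols, so that a disagreement followed by $g$ agreeing data letters forces about $\log g$ further disagreements. The idea of checks that keep detecting an old disagreement comes from tree codes; see Schulman [17].

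**THEOREM 3.4.** *There are a finite-alphabet finitary coding $\mu$ with $\Pr\{r>n\}=O(1/n)$ and a positive i.i.d. process $R$ such that the I-projections of $R$ on the joinings of $\mu$ with itself are exactly the mixtures of three distinct ergodic joinings.*

PROOF. *Construction.* Put $b_\ell=\lceil1000(3/2)^\ell\rceil$. For all $\ell\ge\ell_0$, with $\ell_0$ large enough, there are maps

$$\chi_v:\mathbb Z_3^{b_\ell}\to\{0,1\},\qquad v\in\{1,2\}^\ell,$$

such that

$$y\ne y'\quad\text{implies}\quad\chi_v(y)\ne\chi_v(y')\ \text{ for at least a quarter of the }v. \tag{3.11}$$

Indeed, by Hoeffding's inequality a Hamming ball of radius $2^\ell/4$ contains at most a fraction $\exp(-2^\ell/8)$ of the binary words of length $2^\ell$. Greedy selection therefore gives at least $\exp(2^\ell/8)$ words at mutual distance at least $2^\ell/4$. For large $\ell$ this number exceeds $3^{b_\ell}$. Assign distinct selected words to the $y$, and let $\chi_v$ read coordinate $v$.

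Let $(\tau_i)$ be i.i.d. uniform on $\mathbb Z_3$. The increments $\omega_i=\tau_i-\tau_{i-1}$ are also i.i.d. uniform. Whenever $T$ and $T+\ell+1$ are consecutive zeros of $\omega$ and $\ell\ge\ell_0$, put

$$\sigma_{T+\ell+1}=\chi_v(\omega_{T-b_\ell+1},\dots,\omega_T),\qquad v=(\omega_{T+1},\dots,\omega_{T+\ell}). \tag{3.12}$$

At all other sites put $\sigma_i=0$. Let $\mu$ be the law of $x_i=(\tau_i,\omega_i,\sigma_i)$.

If $\ell$ is the number of consecutive nonzero increments immediately before site 0, then $r=\ell+b_\ell+1$ is a coding radius from $\tau$. Since $\Pr\{\ell\ge m\}=(2/3)^m$, we have $\Pr\{r>n\}=O(1/n)$.

For a joining $P$ of two copies $x,x'$, put

$$d(P)=P\{(\omega_0,\sigma_0)\ne(\omega'_0,\sigma'_0)\}.$$

We shall find a constant $\beta_0$ such that every joining satisfies

$$h(P)\le\log3+\beta_0\,d(P). \tag{3.13}$$

*One gap between disagreements.* Fix $e\in\mathbb Z_3^n$, regarded as a possible value of $\omega'-\omega$ on $[1,n]$. In this step $e$ is deterministic and $\omega$ is i.i.d. uniform. Let $s$ and $s+g$ be consecutive points of the support of $e$, and suppose that $g\le s$.

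Let $\ell(u)$ be the least $\ell$ with $b_\ell>u$. Choose $u_0\ge48$ so large that for all $u\ge u_0$, writing $\ell=\ell(u)$,

$$\ell\ge\ell_0,\qquad\ell+1<u,\qquad b_\ell\le2u,\qquad(2/3)^\ell\ge\frac{2000}{3u}. \tag{3.14}$$

At each zero $T=s+u$ of $\omega$ with $u_0\le u\le g/2$, make a trial. The trial *succeeds* if the next zero is at $T+\ell(u)+1$ and (3.12) gives different values there for $\omega$ and $\omega+e$.

By (3.14), the interval $[T,T+\ell+1]$ lies strictly between $s$ and $s+g$, where $e$ vanishes. The interval $[T-b_\ell+1,T]$ lies in $[1,n]$ and contains $s$. So both sequences use the same $v$, while the arguments of $\chi_v$ differ. These arguments are known at time $T$. By (3.11), the conditional probability of success is at least

$$\frac14\cdot\frac13\Big(\frac23\Big)^{\ell(u)}\ge p_u,\qquad\text{where }p_u=\frac{48}{u}.$$

Let $N_s$ be the number of successes, and put

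$$\Sigma=\sum_{u_0\le u\le g/2}p_u\,1\{\omega_{s+u}=0\}.$$

Write $E_s$ for expectation conditional on $\omega_1,\dots,\omega_s$. Each trial is decided by the time of the next zero, and $1-(1-e^{-2})p_u\le e^{-p_u/2}$. Successive conditioning at the zeros therefore gives

$$E_s\exp(-2N_s+\Sigma/2)\le1.$$

By independence,

$$E_s\exp(-\Sigma/2)=\prod_u\Big(1-\frac{1-e^{-p_u/2}}3\Big)\le\exp\Big(-\frac1{12}\sum_up_u\Big).$$

The Cauchy–Schwarz inequality now yields

$$E_s\exp(-N_s)\le\exp\Big(-2\sum_{u_0\le u\le g/2}\frac1u\Big)\le Cg^{-2}, \tag{3.15}$$

where $C\ge1$ is an absolute constant.

*Summing over disagreements.* Let $e$ have support $s_1<\dots<s_m$, with $m=m(e)$, and put $g_i=s_{i+1}-s_i$. Let $N(\omega,e)$ be the sum of the $N_{s_i}$ over the gaps with $g_i\le s_i$.

Each omitted gap more than doubles the position, so there are at most $\log_2n$ of them. Also $N_{s_i}$ depends only on the increments in $[1,s_{i+1})$. Successive use of (3.15) gives

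$$E\exp(-N(\omega,e))\le n^{2\log_2n}\prod_{i<m}Cg_i^{-2}.$$

Take $\beta_0=\log(8C)$. A nonzero $e$ is specified by $s_1$, its gaps, and one of two values at each support point. Since $\sum g^{-2}<2$,

$$\begin{aligned}E\sum_e\exp\big(-\beta_0m(e)-N(\omega,e)\big)&\le1+n^{1+2\log_2n}\sum_{m\ge1}\Big(\frac2{8C}\Big)^m(2C)^{m-1}\\&\le1+n^{1+2\log_2n}.\end{aligned} \tag{3.16}$$

Now let $P$ be any joining, and let $e=\omega'-\omega$ on $[1,n]$. Each success forces a disagreement between $\sigma$ and $\sigma'$. These disagreements occur at distinct sites outside the support of $e$. Thus

$$E_P\big[m(e)+N(\omega,e)\big]\le n\,d(P).$$

For any PD $\nu$ on a finite set and any function $G$, we have $H(\nu)\le\int G\,d\nu+\log\sum\exp(-G)$. Apply this to the conditional law of $e$ given $\omega_{[1,n]}$, with $G=\beta_0m+N$. Under $P$, the word $\omega_{[1,n]}$ is uniform. Jensen's inequality, (3.16) and $\beta_0\ge1$ therefore give

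$$H(\omega'_{[1,n]}\mid\omega_{[1,n]})\le\beta_0n\,d(P)+O(\log^2n). \tag{3.17}$$

The check symbols are stationary functions of the increments, and a block of $\tau$ or $\tau'$ is determined by its increments and one letter. Hence $h(P)$ is the entropy rate of $(\omega,\omega')$. Dividing (3.17) by $n$ proves (3.13).

*The I-projections.* Choose $\beta>\beta_0$, and let $R$ be i.i.d. with one-letter law

$$R(x,x')\propto\exp\big(-\beta\,1\{(\omega,\sigma)\ne(\omega',\sigma')\}\big).$$

For a constant $c$, (3.13) gives

$$\bar I(P\|R)=c+\beta d(P)-h(P)\ge c-\log3+(\beta-\beta_0)d(P).$$

Every joining with $d(P)=0$ has rate $c-\log3$, so these joinings are exactly the minimizers.

In such a joining, $\tau'_i-\tau_i$ does not depend on $i$. This shift-invariant random variable is independent of $\tau$, by ergodicity. The minimizers are therefore precisely the mixtures of the three ergodic joinings $\tau'=\tau+a$, $a\in\mathbb Z_3$. ∎

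REMARK. The other conclusions also fail at this threshold. In the example, the independent joining violates (3.4) for every *I*-projection, since it charges letters with $\omega\ne\omega'$. If the second marginal is instead built from $\omega'_i=\tau'_i-\tau'_{i-1}-1$, the same proof forces $\tau'_i-\tau_i$ to increase by 1 modulo 3 at each step. No *I*-projection is then totally ergodic, although both marginals are isomorphic to i.i.d. processes.
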